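# Convex inequalities and minimal convex functions

Claude

*Autonomous unpublished manuscript*

**CONTENTS**

Introduction
§ 1. Minimal convex functions
§ 2. Inconsistent systems of convex inequalities
§ 3. Relation to earlier proofs
References

## Introduction

The purpose of this note is to give a short proof, from the definitions and Zorn's lemma alone, of the basic theorem of Hoang Tuy's memoir ([12], Theorem 2.3). That theorem concerns two convex inequalities with values in ordered linear topological spaces. It says that if the system is inconsistent and satisfies an interiority condition called (GS), then it has continuous positive multipliers, the second of which is not zero.

Tuy obtains it from Eidelheit's separation theorem [1], which he proves by transfinite induction from a result on finite systems. He also shows that it implies the Hahn–Banach Theorem. The difficulty therefore lies in constructing a linear form, and to quote a separation or extension theorem would only move it elsewhere.

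In Section 1 we construct the linear form by taking a minimal *convex* function $F$ vanishing at the origin. The functions
$$u\mapsto F(\theta u)/\theta\quad(0<\theta<1),\qquad u\mapsto F(u+v)-F(v)$$
turn out to be minorants of the same kind. Both must then equal $F$, and this says that $F$ is linear. There is no extension by one dimension and no distinction of cases.

In Section 2 we deduce Tuy's theorem under its original hypotheses, together with its versions for strict inequalities.

In Section 3 we compare the argument with earlier ones. The closest is the proof by minimal *sublinear* functionals, due to König [5] and Simons [10]. It needs an auxiliary functional, defined by an infimum, whose finiteness and sublinearity must be verified. Passing to convex functions makes that functional unnecessary. The results themselves are known; the contribution is the simplification.

All linear spaces below are real. Topologies are not assumed to be locally convex or separated.

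## § 1. Minimal convex functions

LEMMA 1.1. *Let $p$ be a finite convex function on a linear space $E$, with $p(0)=0$. Then there is a linear form $F$ on $E$ such that $F\leqslant p$.*

Proof. Order pointwise the set $\Phi$ of finite convex functions $\varphi\leqslant p$ with $\varphi(0)=0$. It contains $p$. Let $\psi$ be the pointwise infimum of a non-void chain in $\Phi$. It is finite, since $\varphi(u)\geqslant-\varphi(-u)\geqslant-p(-u)$ for all $\varphi\in\Phi$. It is convex, since for any two members $\varphi_1,\varphi_2$ of the chain the convexity of the smaller one gives
$$\psi\big(\theta u+(1-\theta)v\big)\leqslant\theta\varphi_1(u)+(1-\theta)\varphi_2(v)\qquad(0<\theta<1).$$
Thus $\psi\in\Phi$, and by Zorn's lemma $\Phi$ has a minimal element $F$.

For $0<\theta<1$, the function $u\mapsto F(\theta u)/\theta$ is convex and vanishes at $0$. It is $\leqslant F$, because $F$ is convex and $F(0)=0$. By minimality,
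$$F(\theta u)=\theta F(u).\tag{1.1}$$

In particular $F(u+v)=2F\big(\tfrac12(u+v)\big)\leqslant F(u)+F(v)$. So, for fixed $v$, the function $u\mapsto F(u+v)-F(v)$, which is convex and vanishes at $0$, is also $\leqslant F$. By minimality,
$$F(u+v)=F(u)+F(v).\tag{1.2}$$

By (1.1) and (1.2), $F$ is linear. ∎

## § 2. Inconsistent systems of convex inequalities

**1. Definitions.** We keep the setting of [12]. Let $Y,Z$ be linear topological spaces, and let $N\subset Y$, $M\subset Z$ be convex cones containing $0$. A linear form on $Y$ (on $Z$) is *positive* if it is non-negative on $N$ (on $M$).

Let $D$ be a non-void convex subset of a linear space $X$, and let $T\colon D\to Y$ and $S\colon D\to Z$ be *convex* maps. For $T$ this means
$$\theta Tx_1+(1-\theta)Tx_2-T\big(\theta x_1+(1-\theta)x_2\big)\in N\qquad(x_1,x_2\in D,\ 0\leqslant\theta\leqslant1),$$
and for $S$ it means the same with $M$ in place of $N$.

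Let $V_0\subset Y$ and $W_0\subset Z$ be *qualified* sets: each has $0$ in its closure, and the sets
$$N_0=N+V_0,\qquad M_0=M+W_0$$
are convex. The relation written $Tx\preceq y+(V_0)$ in [12] means $y-Tx\in N_0$, and similarly for $S$. Put
$$A=\{(y,z)\in Y\times Z\colon\ (\exists x\in D)\ \ y-Tx\in N_0,\ z-Sx\in M_0\}.$$
Tuy's regularity condition is the following.

(GS) *There are a point $\bar z\in Z$ and balanced neighborhoods $V$, $W$ of $0$ in $Y$, $Z$ such that $V\times(\bar z+W)\subset A$.*

**2. The basic theorem.**

THEOREM 2.1 (Tuy [12], Theorem 2.3). *In the above setting, suppose that* (GS) *holds and that the system*
$$x\in D,\qquad -Tx\in N_0,\qquad -Sx\in M_0\tag{2.1}$$
*is inconsistent. Then there are continuous positive linear forms $g$ on $Y$ and $h$ on $Z$, with $h(\bar z)=1$ and hence $h\not\equiv0$, such that*
$$(\forall x\in D)\quad g(Tx)+h(Sx)\geqslant0.\tag{2.2}$$

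Proof. The set $A$ is convex. Indeed, if $x_1,x_2$ correspond to two of its points, then $\theta x_1+(1-\theta)x_2$ corresponds to their convex combination, because $T,S,N_0,M_0$ are convex and $N_0+N\subset N_0$, $M_0+M\subset M_0$. Since (2.1) is inconsistent, $0\notin A$. Hence $K=\bigcup_{\lambda>0}\lambda A$ is a convex cone not containing $0$. It contains $e=(0,\bar z)$, so that $te\in K$ if and only if $t>0$.

For $u\in Y\times Z$ put
$$p(u)=\inf\{t\in R\colon\ te-u\in K\}.$$
By (GS), for all large $s$ both points $se\pm u=s(e\pm u/s)$ lie in $K$. Fix such an $s$. If $te-u\in K$, then adding $se+u$ gives $(t+s)e\in K$, so $t>-s$. Thus $|p(u)|\leqslant s$, and $p$ is finite. It is convex because $K$ is convex. Moreover
$$p(te)=t\quad(t\in R),\qquad p(-a)\leqslant0\quad(a\in A).$$
Lemma 1.1 now gives a linear form $F\leqslant p$, and these two relations yield
$$F(e)=1,\qquad F\geqslant0\ \text{ on }A.$$
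For $u\in V\times W$ we have $e\pm u\in A$, whence $|F(u)|\leqslant1$. Therefore $F$ is continuous.

Write $F(y,z)=g(y)+h(z)$, so that $h(\bar z)=1$. If $x\in D$, $n\in N$, $m\in M$, $v\in V_0$, $w\in W_0$ and $\lambda\geqslant0$, then $(Tx+\lambda n+v,\ Sx+\lambda m+w)\in A$. Applying $F$ and letting $v\to0$, $w\to0$, we get
$$g(Tx)+h(Sx)+\lambda\big(g(n)+h(m)\big)\geqslant0.$$
For $\lambda=0$ this is (2.2). Letting $\lambda\to+\infty$ gives $g(n)+h(m)\geqslant0$. Taking $m=0$, and then $n=0$, we see that $g$ and $h$ are positive. ∎

**3. Strict inequalities.** The proof of the basic theorem is now complete. We add the variants in which $\preceq$ is replaced by $\prec$, that is, in which $N_0$ and $M_0$ are replaced by their interiors, assumed non-void.

COROLLARY 2.1. *In the same setting, suppose that $N_0$ and $M_0$ have non-void interiors and that the system*
$$x\in D,\qquad -Tx\in\operatorname{int}N_0,\qquad -Sx\in\operatorname{int}M_0$$
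*is inconsistent. Suppose also that either*

(i) $-T\bar x\in\operatorname{int}N_0$ *for some $\bar x\in D$, or*

(ii) *condition* (GS) *holds.*

*Then there are continuous positive linear forms $g$ and $h\not\equiv0$ satisfying* (2.2).

Proof. For $0<\theta\leqslant1$ we have
$$\theta\operatorname{int}N_0+(1-\theta)N_0+N\subset\operatorname{int}N_0,\tag{2.3}$$
since the left side is an open subset of $N_0$. Hence $\operatorname{int}N_0$ is convex and equals $N+\operatorname{int}N_0$. Letting $\theta\to0$, we see that its closure contains $N_0$, and therefore $0$. So $\operatorname{int}N_0$ is a qualified set, and the same is true of $\operatorname{int}M_0$.

In case (i), apply Theorem 2.1 with these two sets in place of $V_0$ and $W_0$. Condition (GS) holds for them with any $\bar z\in S\bar x+\operatorname{int}M_0$, because the new set $A$ contains the open neighborhood $(T\bar x+\operatorname{int}N_0)\times(S\bar x+\operatorname{int}M_0)$ of $(0,\bar z)$.

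In case (ii), take $x_0\in D$ and $n_0\in\operatorname{int}N_0$, and choose $\delta>0$ with $-\delta(Tx_0+n_0)\in V$. By (GS) there are $x_1\in D$ and $n_1\in N_0$ such that $-\delta(Tx_0+n_0)=Tx_1+n_1$. For $\bar x=(\delta x_0+x_1)/(1+\delta)$, the convexity of $T$ and (2.3) give
$$-T\bar x\in\frac{\delta n_0+n_1}{1+\delta}+N\subset\operatorname{int}N_0.$$
Thus (i) holds. ∎

Remark. Case (i) is Theorem 2.2 of [12], and for $V_0=\{0\}$, $W_0=\{0\}$ it is the first part of Theorem 2.1 there. We have taken Tuy's system (2.6) with non-strict signs, as his proof does. Case (ii) covers the reading with strict signs.

## § 3. Relation to earlier proofs

**1. What is borrowed.** The set $A$ and the passage from $F$ to $g$ and $h$ are Tuy's. The function $p$ is the usual functional attached to an order unit (see [6]). The statement of Lemma 1.1 is a classical form of the Hahn–Banach Theorem (cf. [13]).

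The idea of showing that a minimal minorant is linear is taken from König [5] and Simons [10]. Extremal functions are also used in the theory of generalized convexity surrounding Rodé's theorem [7]. The operation $F\mapsto F(\cdot+v)-F(v)$ is familiar from the derivation of the Hahn–Banach Theorem by a fixed-point theorem, which goes back to Kakutani [3]. Here minimality does the work of the fixed-point theorem.

**2. What is removed.** Apart from arguments based on compactness or fixed points, there are three standard ways to construct the linear form (see the references given for Lemma 3 of [11]).

a) *Extension by one dimension* ([8], Theorem 3.2). One shows that a certain supremum does not exceed a certain infimum, chooses a value between them, and checks the extension for both signs of the new coordinate. Tuy's route is of this kind, with the step supplied by his Theorem 1.1, itself proved by induction on the dimension. Nothing of this occurs above, and no functional is ever defined on a proper subspace.

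b) *Maximal subspaces or cones.* For a maximal subspace missing an open convex set, one partitions the space into that subspace and two open cones, and obtains codimension one by connectedness ([2], Section 3). One must then prove that the hyperplane is closed and pass from the interior of $A$ to $A$. For a maximal cone, one proves that it orders the space totally, and then extracts a functional and checks its linearity ([4]; [9], Theorem 7.1.13). Lemma 1.1 and Theorem 2.1 need no partition, no total order and no connectedness argument.

c) *Minimal sublinear functionals* ([5], [10]). This method has the same outline as ours, so the two can be compared step by step. For sublinear $F$, the function $F(\cdot+v)-F(v)$ need not be sublinear, as $|u+1|-1$ shows. It therefore cannot be tested against minimality. One introduces instead
$$q(u)=\inf_{\lambda\geqslant0}\big[F(u+\lambda v)-\lambda F(v)\big],$$
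proves that $q$ is finite, positively homogeneous and subadditive, and deduces linearity from $q=F$. The class of convex functions is stable under translation, so the second infimum and its three verifications disappear. The only price is the substitution that gives (1.1). In return, homogeneity need not be checked either for $p$ or for the infimum of a chain.

The simplification we claim is this replacement of the extension step, or of the auxiliary functional, by the two substitutions (1.1) and (1.2). We know of no earlier source for it, although the literature on the Hahn–Banach Theorem is too large for us to exclude one.

## References

[1] M. Eidelheit, *Zur Theorie der konvexen Mengen in linearen normierten Räumen*, Studia Math. 6 (1936), pp. 104–111.

[2] F. J. Fernández y Fernández Arroyo, *The Hahn-Banach Theorem: a proof of the equivalence between the analytic and geometric versions*, arXiv:1812.09198.

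[3] S. Kakutani, *Two fixed-point theorems concerning bicompact convex sets*, Proc. Imp. Acad. Tokyo 14 (1938), pp. 242–245.

[4] J. L. Kelley and I. Namioka, *Linear topological spaces*, Princeton 1963.

[5] H. König, *Some basic theorems in convex analysis*, in: Modern applied mathematics: optimization and operations research (B. Korte, ed.), Amsterdam 1982.

[6] V. I. Paulsen and M. Tomforde, *Vector spaces with an order unit*, arXiv:0712.2613.

[7] G. Rodé, *Eine abstrakte Version des Satzes von Hahn–Banach*, Arch. Math. 31 (1978), pp. 474–481.

[8] W. Rudin, *Functional analysis*, New York 1973.

[9] M. Schweighofer, *Real algebraic geometry, positivity and convexity*, arXiv:2205.04211.

[10] S. Simons, *Minimal sublinear functionals*, Studia Math. 37 (1970), pp. 37–56.

[11] — *The asymmetric sandwich theorem*, arXiv:1108.5604.

[12] Hoang Tuy, *Convex inequalities and the Hahn–Banach Theorem*, Dissertationes Math. 97, Warszawa 1972.

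[13] J. D. Weston, *A note on the extension of linear functionals*, Amer. Math. Monthly 67 (1960), pp. 444–445.
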